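# Probe, Sense or Transmit: Limits of the Energy-Age Tradeoff over Reversible Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a channel with independent errors, a two-thresholds policy is known to give the optimal tradeoff between Age-of-Information (AoI) and energy. When energy is scarce, it spends about $E_{\mathrm s}+E_{\mathrm t}/q$ per update, where $E_{\mathrm s}$ is the sensing energy, $E_{\mathrm t}$ the transmit energy and $q$ the success probability. We study how far channel correlation and channel training can improve this tradeoff. The channel state may be any stationary, reversible, continuous-time Markov process with mean success probability $q$. Performance is measured by twice the product of average AoI and average energy. Without training, this product is at least $E_{\mathrm s}+E_{\mathrm t}/(8q)$ for every channel and policy, so correlation alone gains at most a constant factor. With state-revealing pilots of energy $E_{\mathrm p}\le E_{\mathrm t}$, its infimum over channels and policies is $E_{\mathrm s}+E_{\mathrm t}+E_{\mathrm p}\ln(1/q)+O(E_{\mathrm p})$. Our lower and upper bounds differ by the energy of three pilots for every $q$. The upper bound is approached on birth-death channels as the update rate tends to zero.

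**Index Terms.** Age-of-information, energy-age tradeoff, channel training, reversible Markov chain, maximal inequality.

## I. Introduction

A battery-powered sensor that reports to a remote monitor is judged by the freshness of its reports and by the energy they consume. Freshness is commonly measured by the *age-of-information* (AoI), the age of the newest sample that the monitor holds [2]. On an unreliable link, much of the energy goes into transmissions that fail.

Gong, Zhu, Chen and Ma [1] found the optimal balance between the two objectives when errors are independent across slots. Their sensor sleeps, retransmits, or senses and transmits, according to two age thresholds. The solution is exact, so any improvement must come from outside their model. In closing, they suggest using channel training to take advantage of correlation. The potential is large: a sensor that could foresee the good slots would need one transmission per update instead of $1/q$.

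In this paper, we determine how much of this potential can be realized on reversible Markov channels. We fix only the mean success probability $q$, and allow the most favorable channel and an arbitrary history-dependent policy. With correlation alone, or with training alone, the sensor still uses the channel on the order of $1/q$ times per update. With both, this number can fall to about $\ln(1/q)$, and no further.

### A. Related Work

The tradeoff with separate sensing and transmit energies was studied in [3], and age-optimal retransmission under a resource constraint in [4]. After [1], Banerjee and Ulukus treated separate budgets for sampling and transmission, with instantaneous feedback [5] and with delayed feedback [6]. The universal lower bound in [5], like the earlier bound of Feng and Yang [7], rests on the fact that deliveries occur at $q$ times the rate of transmissions. This fails under correlation, because the sensor can concentrate its attempts in good periods.

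For correlated channels, Yao, Bedewy and Shroff [8] studied age-optimal scheduling under an energy constraint, with ACK/NACK feedback or delayed channel sensing. Channel probing by an energy harvesting source was considered in [9]. These works optimize the policy for a given channel. We are not aware of an earlier bound on the benefit of correlation and training that is uniform over reversible channels with arbitrary state spaces.

The probabilistic tools are classical. The reverse martingale in Lemma 1 is Rota's [10], and its use for maximal inequalities is presented by Stein [11]. The comparison of a martingale maximum with upper averages goes back to Hardy and Littlewood and to Blackwell and Dubins [12]. Sampling repeatedly from the current level set, which reaches a set of probability $q$ in about $\ln(1/q)$ steps, is the idea of pure adaptive search [13] and nested sampling [14]. We show that a sensor can imitate this search merely by choosing how long to sleep, and that no reversible channel permits a substantially faster one.

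### B. Main Results

We measure a policy by $\Gamma=2\bar\Delta\bar E$, where $\bar\Delta$ is its average AoI and $\bar E$ its average energy per slot. On the independent channel, two-thresholds policies approach $\Gamma=E_{\mathrm s}+E_{\mathrm t}/q$. Reversible channels are specified in Definition 1. They include all stationary, reversible, continuous-time Markov models. Our contributions are as follows.

- **Without training**, $\Gamma\ge E_{\mathrm s}+E_{\mathrm t}/(8q)$ on every reversible channel. Consequently, the optimal weighted cost of [1] cannot be improved by more than a factor $3.4$, whatever the weight. On a Gilbert-Elliott channel with nonnegative correlation, $\Gamma\ge E_{\mathrm s}+E_{\mathrm t}/q$.
- **With pilots of energy $E_{\mathrm p}\le E_{\mathrm t}$**, every policy on every reversible channel has $\Gamma\ge E_{\mathrm s}+E_{\mathrm t}+E_{\mathrm p}(\ln\frac1q-2)$. We construct birth-death channels and policies that approach $E_{\mathrm s}+E_{\mathrm t}+E_{\mathrm p}(\ln\frac1q+1)$ at low update rates.
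- **With pilots of energy $E_{\mathrm p}>E_{\mathrm t}$**, the infimum of $\Gamma-E_{\mathrm s}$ over reversible channels and policies is asymptotic to $E_{\mathrm p}\ln\frac{E_{\mathrm t}}{qE_{\mathrm p}}$ as this logarithm grows.

Section II describes the model. Section III reduces the tradeoff to the cost of one delivery. Sections IV and V treat the cases without and with training. Section VI evaluates the bounds, and Section VII concludes.

## II. System Model and Problem Formulation

Time is divided into unit slots $k=0,1,\dots$. At the start of slot $k$, the sensor may send a pilot ($c_k=1$), which costs $E_{\mathrm p}>0$ and immediately reveals the channel state $X_k$. It may then replace its stored sample by a new one ($s_k=1$), at cost $E_{\mathrm s}\ge0$. Finally, it may transmit the stored sample ($t_k=1$), at cost $E_{\mathrm t}>0$, and it then receives an error-free ACK or NACK.

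A slot is *accessed* if it contains a pilot or a transmission. In other slots the sensor observes nothing. A policy may depend on the law of the channel, on all past observations, and on a random seed independent of the channel. It is *pilot-free* if $c_k=0$ for all $k$.

### A. Definitions of the Channel and the AoI

**Definition 1.** A *reversible channel* with success probability $q=1-p\in(0,1)$ is a stationary Markov chain $(X_\tau)$, $\tau\in\{0,\frac12,1,\dots\}$, on a standard Borel space, together with a set $G$ of good states. Its marginal law $\pi$ and half-slot kernel $Q$ satisfy
$$\pi(dx)Q(x,dy)=\pi(dy)Q(y,dx),\qquad \pi(G)=q.$$
A transmission in slot $k$ succeeds if and only if $X_k\in G$. The one-slot kernel is $P=Q^2$.

Any stationary, reversible, continuous-time Markov process gives such a chain. A state-dependent success probability $\varphi(x)$ is also covered. To see this, attach an independent uniform variable $\xi_\tau\in(0,1)$ to each $X_\tau$, and take $G=\{\xi\le\varphi(x)\}$. This preserves reversibility. Our lower bounds allow a pilot to reveal $\xi_k$, and our construction does not use it.

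Examples include independent errors, continuous-time birth-death models, and Gauss-Markov Rayleigh fading with a positive correlation coefficient.

As in [1], let $a_{\mathrm t,k}$ and $a_{\mathrm r,k}$ be the ages at the transmitter and the receiver at the start of slot $k$, with fixed initial values $1\le a_{\mathrm t,0}\le a_{\mathrm r,0}$. Sensing in slot $k$ gives $a_{\mathrm t,k+1}=1$. A success in slot $k$ gives $a_{\mathrm r,k+1}=a_{\mathrm t,k+1}$. An age that is not reset increases by one.

### B. Energy-Age Tradeoff Problem

The average AoI and the average energy are
$$\bar\Delta=\frac12+\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,a_{\mathrm r,k},\qquad
\bar E=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[s_kE_{\mathrm s}+t_kE_{\mathrm t}+c_kE_{\mathrm p}].$$
We consider only policies with $\bar\Delta<\infty$.

**Definition 2.** The *energy-age product* of a policy is $\Gamma=2\bar\Delta\bar E$.

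A sensor that spends energy $B$ to deliver one fresh update every $T$ slots has $\Gamma\to B$ as $T\to\infty$. Thus $\Gamma$ is an effective energy per update. It also bounds the objective of [1], since for every weight $\omega>0$,
$$\bar\Delta+\omega\bar E\ge\sqrt{2\omega\Gamma}.\tag{1}$$

Our benchmark is [1, Theorem 1]. On the independent channel, the policy with both thresholds equal to an integer $\theta\ge1$ has
$$\bar\Delta=\frac\theta2+\frac1q,\qquad \bar E=\frac1\theta\Big(E_{\mathrm s}+\frac{1-p^\theta}{q}E_{\mathrm t}\Big).\tag{2}$$
As $\theta\to\infty$, its product tends to $B_0=E_{\mathrm s}+E_{\mathrm t}/q$. The problem is to find how far below $B_0$ one can go with the same $q$.

**Remark 1.** Some restriction on the channel is necessary. Let $q=1/m$, let $X_k=X_0+k \bmod m$ with $X_0$ uniform, and let $G=\{0\}$. After one ACK the sensor knows every good slot, and $\Gamma$ can approach $E_{\mathrm s}+E_{\mathrm t}$ without pilots. Definition 1 excludes such clocks. It also excludes models with oscillating autocorrelation, such as Jakes' model.

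## III. Associated Single-Delivery Problem

Just after a delivery, the channel is unusually good and another delivery may be cheap. In a fixed slot, however, the state has law $\pi$ under every policy. We therefore count energy from a fixed slot.

Let $R_k$ be the pilot and transmit energy spent from slot $k$ through the first successful slot at or after $k$. Set $R_k=\infty$ if there is no such slot.

**Proposition 1.** *Under any policy, the lower limits of the expected rates of sensing and of successful transmission are both at least $1/(2\bar\Delta)$. If every $R_k$ stochastically dominates a random variable $R\ge0$, then*
$$\Gamma\ge E_{\mathrm s}+\big(\mathbb E\sqrt R\big)^2.$$

*Proof.* See Appendix A.

To bound $R_k$, we give the sensor the entire past of the channel. Let $\mathcal F_\tau$ be generated by the seed and by the states up to time $\tau$. By stationarity, we may relabel slot $k$ as slot $0$, keeping the earlier history in $\mathcal F_0$.

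For a bounded measurable function $\psi\ge0$ and integer lags $h\ge0$, define
$$\mathcal S\psi(x)=\sup_{h\ge0}P^h\psi(x),\qquad M_h=(Q^h\psi)(X_{h/2}),\qquad M^*=\sup_{h\ge0}M_h.$$
The quantity $\mathcal S\psi(x)$ is the best expected reward that the sensor can obtain from state $x$ by choosing how long to sleep. The variable $M_h$ predicts $\psi(X_h)$ from the midpoint of the sleep. Norms of functions are taken with respect to $\pi$.

**Lemma 1.** *On a reversible channel, $M_h=\mathbb E[\psi(X_h)\mid\mathcal F_{h/2}]$ and $\mathcal S\psi(X_0)\le\mathbb E[M^*\mid X_0]$. For $\lambda>0$ and $r>1$,*
$$\lambda\Pr(M^*>\lambda)\le\mathbb E[\psi(X_0);M^*>\lambda],\tag{3}$$
$$\|\mathcal S\psi\|_r\le\|M^*\|_r\le\frac r{r-1}\|\psi\|_r.\tag{4}$$

*Proof.* See Appendix B.

## IV. Limits without Channel Training

Without pilots, the sensor sees only NACKs until its next success. Its attempts up to that success can therefore be listed in advance. Lemma 1 controls all of them at once, however they are spaced.

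**Lemma 2.** *Consider a pilot-free policy on a reversible channel. Let $N$ be the number of transmissions from a fixed slot through the next success, with $N=\infty$ if there is none. Then $\Pr(N\le n)\le\sqrt{2nq}$ for every $n$.*

*Proof.* See Appendix C.

**Theorem 1.** *Every pilot-free policy on every reversible channel satisfies*
$$\Gamma\ge E_{\mathrm s}+\frac{E_{\mathrm t}}{8q}.$$

*Proof.* By Lemma 2, $R_k=E_{\mathrm t}N$ stochastically dominates $E_{\mathrm t}U^2/(2q)$, where $U$ is uniform on $(0,1)$. Apply Proposition 1 and use $\mathbb EU=1/2$. ∎

This gives a comparison along the whole tradeoff curve.

**Corollary 1.** *Suppose that a pilot-free policy attains $(\bar\Delta,\bar E)$ on a reversible channel. On the independent channel with the same $q$, some two-thresholds policy has average AoI at most $3.4\bar\Delta$ and average energy at most $3.4\bar E$.*

*Proof.* See Appendix D.

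For the most common correlated model, the factor $8$ can be removed. A *Gilbert-Elliott channel* has one state in which every transmission succeeds and one in which every transmission fails. Its kernel is $P(x,\cdot)=\rho\delta_x+(1-\rho)\pi$.

**Proposition 2.** *On a Gilbert-Elliott channel with $0\le\rho<1$, every pilot-free policy satisfies $\Gamma\ge E_{\mathrm s}+E_{\mathrm t}/q$.*

*Proof.* See Appendix E.

## V. Finding the Limit with Channel Training

Training alone does not remove the factor $1/q$. On the independent channel, each accessed slot is good with probability $q$, regardless of the past. Proposition 1 then gives
$$\Gamma\ge E_{\mathrm s}+\min\{E_{\mathrm p},E_{\mathrm t}\}/q.\tag{5}$$

With correlation, the result of one pilot can be used to time the next. The following lemma limits the speed of this search.

**Lemma 3.** *Consider any policy on a reversible channel. Let $V$ be the number of accessed slots from a fixed slot through the next success, with $V=\infty$ if there is none. Then $V$ stochastically dominates a Poisson random variable with mean $\ln(1/q)$.*

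*Proof.* See Appendix F.

When pilots cost more than transmissions, the two must be counted separately.

**Lemma 4.** *Consider any policy on a reversible channel, integers $m\ge0$ and $n\ge1$, and a real $r\ge2$. Starting from a fixed slot, the probability of reaching a success with at most $m$ pilots and at most $n$ transmissions is at most*
$$2r\,e^{m/(r-1)}(2nq)^{1/r}.$$

*Proof.* See Appendix G.

We next construct a channel on which these bounds are nearly attained. Put
$$\ell=\ln\frac{\min\{1,E_{\mathrm t}/E_{\mathrm p}\}}q,\qquad B_1=E_{\mathrm s}+\max\{E_{\mathrm t},E_{\mathrm p}\}+E_{\mathrm p}(\ell+1).$$
The channel moves on a line of states, and it moves faster near the only usable state. After a pilot, the sensor sleeps long enough for the channel to mix among the states at least as close to the usable one. It wakes before the channel is likely to have moved farther away.

**Proposition 3.** *Let $\ell>0$ and $\varepsilon>0$. There is a finite continuous-time birth-death channel, with state-dependent success probabilities of mean $q$, such that for every sufficiently large integer $T$ some policy has*
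$$\bar\Delta\le(1+\varepsilon)T/2,\qquad\bar E\le(1+\varepsilon)B_1/T.$$

*Proof.* See Appendix H.

Let $\Gamma^*$ be the infimum of $\Gamma$ over all reversible channels with success probability $q$ and all policies.

**Theorem 2.** *(a) If $E_{\mathrm p}\le E_{\mathrm t}$, then for every $q\in(0,1)$,*
$$E_{\mathrm s}+E_{\mathrm t}+E_{\mathrm p}\Big(\ln\frac1q-2\Big)\le\Gamma^*\le E_{\mathrm s}+E_{\mathrm t}+E_{\mathrm p}\Big(\ln\frac1q+1\Big).$$
*(b) If $E_{\mathrm p}>E_{\mathrm t}$, then as $\ell=\ln\frac{E_{\mathrm t}}{qE_{\mathrm p}}\to\infty$,*
$$E_{\mathrm s}+E_{\mathrm p}\big(\ell-O(\sqrt\ell\ln\ell)\big)\le\Gamma^*\le E_{\mathrm s}+E_{\mathrm p}(\ell+2),$$
*where the implied constant is absolute.*

*Proof.* Both upper bounds follow from Proposition 3.

(a) Here $\ell=\ln(1/q)$. Each accessed slot costs at least $E_{\mathrm p}$, and the successful one costs at least $E_{\mathrm t}$. By Lemma 3, $R_k$ dominates $R=E_{\mathrm t}-E_{\mathrm p}+E_{\mathrm p}Z$, where $Z$ is Poisson with mean $\ell$. The function $z\mapsto\sqrt{a+z^2}$ is convex for $a\ge0$, so
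$$(\mathbb E\sqrt R)^2\ge E_{\mathrm t}-E_{\mathrm p}+E_{\mathrm p}(\mathbb E\sqrt Z)^2.$$
Hölder's inequality gives
$$(\mathbb E\sqrt Z)^2\ge\frac{(\mathbb EZ)^3}{\mathbb EZ^2}=\frac{\ell^2}{\ell+1}\ge\ell-1.$$
Proposition 1 completes the proof.

(b) For large $\ell$, set
$$r=\sqrt\ell,\qquad \ell'=\ell-2\sqrt\ell\ln\ell,\qquad n=\lfloor\ell\max\{1,E_{\mathrm p}/E_{\mathrm t}\}\rfloor.$$
Then $nq\le\ell e^{-\ell}$. If $R_k\le E_{\mathrm p}\ell'$, the delivery uses at most $\lfloor\ell'\rfloor$ pilots and at most $n$ transmissions. By Lemma 4,
$$\Pr(R_k\le E_{\mathrm p}\ell')\le2r\exp\Big(\frac{\ell'}{r-1}-\frac{\ell-\ln(2\ell)}r\Big)=O(\ell^{-3/2}).$$
The last step uses $\frac\ell{r-1}-\frac\ell r\le2$ and $\frac{\ell-\ell'}{r-1}\ge2\ln\ell$. Apply Proposition 1 with $R=E_{\mathrm p}\ell'$ with probability $1-O(\ell^{-3/2})$, and $R=0$ otherwise. ∎

These bounds carry over to the weighted cost. By (1), that cost is at least $\sqrt{2\omega\Gamma^*}$ for every $\omega$. On the channel of Proposition 3, the choice $T=\lceil\sqrt{2\omega B_1}\rceil$ gives a cost of at most $(1+\varepsilon+o(1))\sqrt{2\omega B_1}$ as $\omega\to\infty$.

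Some channel models are specified only by a one-slot kernel, which need not have a reversible square root. The orders of the lower bounds persist for them.

**Corollary 2.** *Suppose only that $(X_k)_{k\ge0}$ is a stationary Markov chain with a reversible kernel $P$ and $\pi(G)=q$. Every pilot-free policy has $\Gamma\ge E_{\mathrm s}+E_{\mathrm t}/(16q)$. As $\ell\to\infty$, every policy has*
$$\Gamma\ge E_{\mathrm s}+E_{\mathrm p}\frac{\ell-O(\sqrt\ell\ln\ell)}{1+\ln2}.$$

*Proof.* See Appendix I.

## VI. Numerical Results

The table evaluates the bounds on $\Gamma$ for $E_{\mathrm s}=E_{\mathrm t}=1$ and $E_{\mathrm p}=1/2$. The entries come from (2), (5) and Theorems 1 and 2, rounded outward.

| Setting | $q=0.1$ | $q=0.01$ | $q=0.001$ |
|---|---|---|---|
| Independent channel, two thresholds, $\theta\to\infty$ | $11$ | $101$ | $1001$ |
| Independent channel, with pilots | $\ge6$ | $\ge51$ | $\ge501$ |
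| Any reversible channel, no pilots | $\ge2.25$ | $\ge13.5$ | $\ge126$ |
| Infimum over reversible channels, with pilots | $[2.15,\,3.66]$ | $[3.30,\,4.81]$ | $[4.45,\,5.96]$ |

The first three rows grow linearly in $1/q$, and the last grows logarithmically. The last row describes the most favorable channels. Those of Proposition 3 have widely separated time scales and need very long update periods, and we do not claim that typical fading offers the same gain.

## VII. Conclusion

We have bounded the improvement that reversible channel correlation can bring to the energy-age tradeoff of [1]. Without training, it is at most a constant factor. With pilots that cost no more than a transmission, the term $E_{\mathrm t}/q$ in the energy-age product can at best be replaced by about $E_{\mathrm t}+E_{\mathrm p}\ln(1/q)$. This limit is determined to within three pilots.

We have not shown that the constant $8$ in Theorem 1 is tight, and we know of no channel satisfying Definition 1 on which a pilot-free policy has $\Gamma<B_0$. Extending Proposition 2 to all such channels, and closing the three-pilot gap, remain open.

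## Appendix

### A. Proof of Proposition 1

Mark either all successful slots or all sensing slots. Let $e_k\ge0$ be a bounded expenditure in slot $k$. Let $\tilde R_k$ be the expenditure from $k$ through the first marked slot at or after $k$, with $\tilde R_k=\infty$ if there is none. Suppose that every $\tilde R_k$ dominates $R$.

Cut $\{0,\dots,K-1\}$ into blocks after each marked slot. Let block $i$ have length $C_i$ and expenditure $W_i$. With either marking, the receiver's age in the $j$-th slot of a block is at least $j$. Hence, for all large $K$,
$$\mathbb E\sum_iC_i^2\le2\sum_{k<K}\mathbb E\,a_{\mathrm r,k}\le2K\bar\Delta.\tag{6}$$

If $k$ lies in a block $i$ other than the last, then $\tilde R_k\le W_i$. For a constant $b>0$, the Cauchy-Schwarz inequality gives
$$\sum_{k<K}\sqrt{\min\{\tilde R_k,b\}}\le\sum_iC_i\sqrt{W_i}+C_{\mathrm{last}}\sqrt b\le\Big(\sum_iC_i^2\Big)^{1/2}\Big[\Big(\sum_{k<K}e_k\Big)^{1/2}+\sqrt b\Big].$$
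Take expectations, and use Cauchy-Schwarz again together with (6):
$$K\,\mathbb E\sqrt{\min\{R,b\}}\le\sqrt{2K\bar\Delta}\,\Big[\Big(\sum_{k<K}\mathbb Ee_k\Big)^{1/2}+\sqrt b\Big].$$
Letting $K\to\infty$ and then $b\to\infty$ yields
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb Ee_k\ge\frac{(\mathbb E\sqrt R)^2}{2\bar\Delta}.\tag{7}$$

The two rate bounds follow by taking $e_k$ to be the indicator of a mark and $R=1$. For the last assertion, mark the successful slots, apply (7) to $e_k=c_kE_{\mathrm p}+t_kE_{\mathrm t}$, and add the sensing energy. ∎

### B. Proof of Lemma 1

There are $h$ half-slot steps from time $0$ to $h/2$, and $h$ more from $h/2$ to $h$. The Markov property gives $M_h=\mathbb E[\psi(X_h)\mid\mathcal F_{h/2}]$. Therefore
$$P^h\psi(X_0)=\mathbb E[M_h\mid X_0]\le\mathbb E[M^*\mid X_0].$$
Taking the supremum over $h$ proves the second assertion. Jensen's inequality then gives the first inequality in (4).

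By reversibility, the chain run backward also has kernel $Q$. Thus
$$M_h=\mathbb E[\psi(X_0)\mid X_\tau,\ \tau\ge h/2].$$
It follows that $M_H,M_{H-1},\dots,M_0$ is a nonnegative martingale with last term $\psi(X_0)$.

For a finite nonnegative martingale with last term $Y$ and maximum $Y^*$, Doob's inequalities [15] state that
$$\lambda\Pr(Y^*>\lambda)\le\mathbb E[Y;Y^*>\lambda],\qquad \|Y^*\|_r\le\frac r{r-1}\|Y\|_r.$$
Apply them and let $H\to\infty$. ∎

### C. Proof of Lemma 2

Use Lemma 1 with $\psi=\mathbf 1_G$. By (3),
$$\Pr(M^*>\lambda)\le q/\lambda.\tag{8}$$

Let $h_j$ be the slot of the $j$-th transmission if the first $j-1$ transmissions fail, with $h_j=\infty$ if there is no such transmission. Since the policy is pilot-free, every $h_j$ is $\mathcal F_0$-measurable.

On $\{h_j=h\}$, the conditional probability of $X_h\in G$ given $\mathcal F_{h/2}$ is $M_h$. In particular, $M_h>0$ almost surely when $X_h\in G$. With the convention $0/0=0$,
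$$\mathbb E\Big[\frac{\mathbf 1\{N=j\}}{M^*}\Big]\le\sum_{h\ge0}\mathbb E\Big[\mathbf 1\{h_j=h\}\frac{\mathbf 1_G(X_h)}{M_h}\Big]\le1.$$

Put $v=\Pr(N\le n)$. Summing over $j\le n$ and using (8),
$$n\ge\int_0^\infty\Pr\big(N\le n,\ M^*\le1/y\big)\,dy\ge\int_0^\infty(v-qy)^+dy=\frac{v^2}{2q}.$$
Hence $v\le\sqrt{2nq}$. ∎

### D. Proof of Corollary 1

We first show that $\bar\Delta\ge1/q+1/2$. Let $g=1-\mathbf 1_G$, and define $Af=g\,P(gf)$ on $L^2(\pi)$. Since $P=Q^2$ and $Q$ is self-adjoint, $A$ is self-adjoint and positive semidefinite. Also,
$$\|g\|_2^2=p,\qquad\langle g,Ag\rangle=\|Qg\|_2^2\ge p^2.$$
Jensen's inequality for the spectral measure of $A$ at $g/\sqrt p$ gives
$$\Pr(X_1,\dots,X_n\notin G)=\langle g,A^{n-1}g\rangle\ge p\big(\langle g,Ag\rangle/p\big)^{n-1}\ge p^n.$$
If the $n$ slots before slot $k$ are all bad, then $a_{\mathrm r,k}>n$. Thus $\mathbb Ea_{\mathrm r,k}\ge\sum_{n=0}^kp^n$, which proves the claim.

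Now take $\theta=\lceil4.8\bar\Delta\rceil$ in (2). The resulting AoI is at most $2.4\bar\Delta+1/2+1/q\le3.4\bar\Delta$. Theorem 1 gives $B_0\le16\bar\Delta\bar E$, so the resulting energy is at most $B_0/\theta\le16\bar E/4.8\le3.4\bar E$. ∎

### E. Proof of Proposition 2

*Step 1: one cycle.* Start from a success and follow a fixed schedule of attempts until the next success. Let $C$ be the elapsed time and $N$ the number of attempts, and assume $\mathbb EC^2<\infty$. We claim that
$$q\,\mathbb EN\,\mathbb EC^2\ge(\mathbb EC)^2.\tag{9}$$

Let the first attempt have lag $h\ge1$. Put $\alpha=p\rho^h$ and $f=p-\alpha$. This attempt fails with probability $f$. Each later attempt follows a failure, so it succeeds with conditional probability at most $q$. Hence
$$q\,\mathbb EN\ge q+f=1-\alpha.$$
If $\rho=0$, this proves (9). Assume $\rho>0$.

Let $y=\mathbb E[C-h\mid\text{the first attempt fails}]$. Then $\mathbb EC=h+fy$ and $\operatorname{Var}C\ge f(1-f)y^2$. The mean time to leave the bad state is $1/(q(1-\rho))$, and $y$ is at least this large. By the arithmetic-geometric mean inequality,
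$$fy\ge\frac pq\sum_{i<h}\rho^i\ge\frac{ph\rho^{h/2}}q=\frac{h\sqrt{p\alpha}}q\ge\frac{h\sqrt{f\alpha}}q.$$
Using Cauchy-Schwarz, and then $q+f=1-\alpha$ and $q+\alpha=1-f$,
$$(\mathbb EC)^2\le f^2y^2\Big(1+\frac q{\sqrt{f\alpha}}\Big)^2\le f^2y^2\Big(1+\frac qf\Big)\Big(1+\frac q\alpha\Big)\le\frac{1-\alpha}\alpha\operatorname{Var}C.$$
Equivalently, $(1-\alpha)\mathbb EC^2\ge(\mathbb EC)^2$. This proves (9). It follows that for every $\theta>0$,
$$\mathbb E[C^2+q\theta^2N-2\theta C]\ge0.\tag{10}$$

*Step 2: an arbitrary policy.* Fix $K$, and modify the policy to transmit in every slot from $K$ onward. Given the history and the seed at a success, the schedule until the next success is fixed. We may therefore sum (10) over the cycles that start at a success before $K$. There are at most $K$ of them.

Within the horizon, these cycles are the blocks of Appendix A other than the first. The last cycle extends beyond the horizon by a time whose first two conditional moments are bounded independently of $K$. By (6), the first and last blocks have expected length $O(\sqrt K)$. The sums over cycles thus satisfy
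$$\mathbb E\sum C\ge K-O(\sqrt K),\quad\mathbb E\sum C^2\le2K\bar\Delta+O(\sqrt K),\quad\mathbb E\sum N\le\sum_{k<K}\mathbb Et_k+O(1).$$
With $\theta=2\bar\Delta$, we obtain $\liminf K^{-1}\sum_{k<K}\mathbb Et_k\ge1/(2q\bar\Delta)$. Adding the sensing energy from Proposition 1 completes the proof. ∎

### F. Proof of Lemma 3

*Step 1: iterating the choice of a sleep time.* Let $\psi_0=\mathbf 1_G$ and $\psi_{n+1}=\mathcal S\psi_n$. These functions take values in $[0,1]$. They equal $1$ on $G$, because the lag $h=0$ is allowed.

Let $\sigma_0=0$, and let $0\le\sigma_1<\sigma_2<\cdots$ be the accessed slots. The sensor learns nothing between accesses, and it decides to access a slot before seeing its state. Hence $\sigma_{j+1}$ is $\mathcal F_{\sigma_j}$-measurable. We claim that, on $\{\sigma_j<\infty\}$,
$$\Pr\big(X_{\sigma_i}\in G\text{ for some }j\le i\le n\mid\mathcal F_{\sigma_j}\big)\le\psi_{n-j}(X_{\sigma_j}).$$
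This is immediate if $j=n$, if $X_{\sigma_j}\in G$, or if there is no further access. Otherwise, backward induction and the Markov property bound the left side by
$$P^{\sigma_{j+1}-\sigma_j}\psi_{n-j-1}(X_{\sigma_j})\le\psi_{n-j}(X_{\sigma_j}).$$
Taking $j=0$ gives $\Pr(V\le n)\le\mathbb E\psi_n(X_0)$.

*Step 2: upper averages.* For a bounded random variable $Y\ge0$, let $Y^\downarrow$ be its nonincreasing quantile function. For $0<u\le1$, put
$$\mathsf A_u[Y]=\frac1u\int_0^uY^\downarrow(v)\,dv=\inf_a\Big\{a+\frac{\mathbb E(Y-a)^+}u\Big\}.$$
The first expression is nonincreasing in $u$. The second shows that $\mathbb E[Y\mid F]\le\mathsf A_u[Y]$ for any event $F$ of probability $u$. By Jensen's inequality, it also shows that taking a conditional expectation cannot increase $\mathsf A_u$. We write $\mathsf A_u[\psi]$ for $\mathsf A_u[\psi(X_0)]$.

Let $M^*$ correspond to $\psi$. If $0<\lambda<(M^*)^\downarrow(v)$, then $\{M^*>\lambda\}$ has probability at least $v$. By (3),
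$$\lambda\le\mathbb E[\psi(X_0)\mid M^*>\lambda]\le\mathsf A_v[\psi].$$
Thus $(M^*)^\downarrow(v)\le\mathsf A_v[\psi]$. Lemma 1 now gives
$$\mathsf A_u[\mathcal S\psi]\le\mathsf A_u[M^*]\le\int_0^1\mathsf A_{uv}[\psi]\,dv.\tag{11}$$

*Step 3: the Poisson law.* Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. We have
$$\mathsf A_u[\psi_0]=\min\{1,q/u\}=\Pr(uU_0\le q).$$
By (11) and induction, $\mathsf A_u[\psi_n]\le\Pr(uU_0\cdots U_n\le q)$. At $u=1$, this yields
$$\Pr(V\le n)\le\Pr\Big(\sum_{i=0}^n\ln\frac1{U_i}\ge\ln\frac1q\Big).$$
The summands are independent unit exponentials. The right side is therefore the probability that a Poisson variable with mean $\ln(1/q)$ is at most $n$. ∎

### G. Proof of Lemma 4

Define
$$\beta_0(x)=\sup_{h_1,\dots,h_n\ge0}\Pr\big(X_{h_j}\in G\text{ for some }j\mid X_0=x\big).$$
Use Lemma 1 with $\psi=\mathbf 1_G$. If some $X_{h_j}$ is good, then either $M^*>1/n$, or there is a $j$ with $X_{h_j}\in G$ and $M_{h_j}\le1/n$. Conditioning at each midpoint gives
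$$\beta_0(X_0)\le\Pr(M^*>1/n\mid X_0)+n\,\mathbb E[\min\{M^*,1/n\}\mid X_0]\le2\,\mathbb E[\min\{1,nM^*\}\mid X_0].$$
By (8),
$$\mathbb E\min\{1,nM^*\}^r\le\int_0^1ry^{r-1}\frac{nq}y\,dy\le2nq.$$
Hence $\|\beta_0\|_r\le2(2nq)^{1/r}$.

Set $\beta_m=\beta_0+\mathcal S\beta_{m-1}$. Consider any decision instant in a slot $k$, before or after its pilot. We claim that, given $\mathcal F_k$, the probability of succeeding with at most $m$ further pilots and $n$ further transmissions is at most $\beta_m(X_k)$.

As long as all transmissions fail, $\mathcal F_k$ determines the slot $\sigma$ of the next pilot and the transmissions before it. The first $n$ of these transmissions yield a success with probability at most $\beta_0(X_k)$. This proves the claim if $m=0$ or $\sigma=\infty$. Otherwise, by induction, success after that pilot contributes at most
$$\mathbb E[\beta_{m-1}(X_\sigma)\mid\mathcal F_k]\le\mathcal S\beta_{m-1}(X_k).$$
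Here we have dropped the requirement that the earlier transmissions fail. The claim follows.

Finally, by (4),
$$\mathbb E\beta_m(X_0)\le\|\beta_m\|_r\le\sum_{j=0}^m\Big(\frac r{r-1}\Big)^j\|\beta_0\|_r\le r\,e^{m/(r-1)}\|\beta_0\|_r.$$
Substituting the bound on $\|\beta_0\|_r$ completes the proof. ∎

### H. Proof of Proposition 3

*Step 1: the channel.* Fix integers $n\ge1$ and $b\ge2$. Put $\delta=\ell/n$ and $u_i=e^{-\ell+i\delta}$. On the states $0,\dots,n$, let
$$\pi_0=u_0,\qquad\pi_i=u_i-u_{i-1}\quad(1\le i\le n).$$
The chain jumps from $i-1$ to $i$ at rate $b^{-2i}/\pi_{i-1}$, and from $i$ to $i-1$ at rate $b^{-2i}/\pi_i$. It is irreducible and reversible with respect to $\pi$.

In state $0$, transmissions succeed independently with probability $\varphi_0=\min\{1,E_{\mathrm t}/E_{\mathrm p}\}$. In all other states they fail. The mean success probability is $\varphi_0e^{-\ell}=q$.

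For $1\le i\le n$, let $w_i=b^{2i+1}$. As $b\to\infty$ with $n$ fixed,
$$P^{w_i}(i,\cdot)\longrightarrow\pi(\,\cdot\mid\{0,\dots,i\}).\tag{12}$$
Indeed, the probability of leaving $\{0,\dots,i\}$ within time $w_i$ is at most $w_ib^{-2i-2}/\pi_i\to0$. In the chain restricted to this set, every edge has stationary flow at least a constant times $b^{-2i}$, and the stationary law does not depend on $b$. By the variational formula, its spectral gap is at least $cb^{-2i}$, with $c>0$ independent of $b$. Since $w_ib^{-2i}\to\infty$, (12) follows.

Also, the probability of leaving state $0$ within any fixed number of slots tends to zero.

*Step 2: one search.* Starting in the stationary law, the sensor sends a pilot.

- If it observes $i\ge1$, it sends the next pilot $w_i$ slots later and repeats this rule.
- If it observes $0$, it senses once and transmits in consecutive slots until an ACK arrives.

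Consider first the limiting procedure, in which (12) is exact and state $0$ persists. The first observation that lies in $\{0,\dots,i\}$ has law $\pi(\,\cdot\mid\{0,\dots,i\})$. Thus state $i\ge1$ is observed with probability $\pi_i/u_i=1-e^{-\delta}$. If it is observed, the number of times is geometric with mean $e^\delta$. The expected number of pilots is therefore
$$1+n(e^\delta-1),$$
which tends to $1+\ell$ as $n\to\infty$. The expected transmit energy is $E_{\mathrm t}/\varphi_0=\max\{E_{\mathrm t},E_{\mathrm p}\}$.

Given $\eta\in(0,1)$, choose $n$ so that the limiting procedure has mean energy below $(1+\eta)B_1$. Next, abandon the search if it would need more than $H$ pilots or more than $H$ transmissions. Choose $H$ so that the limiting procedure is abandoned with probability below $\eta$.

The truncated search has finitely many outcomes. By Step 1, their probabilities on the actual channel converge as $b\to\infty$. We can therefore fix $b$ so that both strict bounds hold on the actual channel. The search lasts at most $T_0=H(w_n+1)$ slots.

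*Step 3: the policy.* Start a truncated search every $T>T_0$ slots, and sleep otherwise. Each search starts with marginal law $\pi$, so $\bar E\le(1+\eta)B_1/T$.

The chain is now fixed, finite and irreducible. For large $T$, each search therefore fails with probability at most $\eta$, even conditionally on all earlier searches. The expected number of consecutive failures ending at a given search is at most $\eta/(1-\eta)$.

Consider the slot at offset $y$ in a period. Apart from the initial age, its AoI is at most $y$, plus $T$ if $y<T_0$, plus $T$ for each consecutive failure ending at the last completed search. Here a search is counted as completed at offset $T_0$. Averaging over $y$ gives
$$\bar\Delta\le\frac T2+T_0+\frac{\eta T}{1-\eta}+O(1).$$
Choosing $\eta$ small, and then $T$ large, proves the proposition. ∎

### I. Proof of Corollary 2

Define $M_{2j}=P^j\psi(X_j)$ and $M_{2j+1}=P^{j+1}\psi(X_j)$. Then $M_h=\mathbb E[\psi(X_h)\mid\mathcal F_{\lfloor h/2\rfloor}]$.

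As in Appendix B, the even terms and the odd terms each form a reverse martingale. Their terms at $j=0$ are $\psi(X_0)$ and $P\psi(X_0)$, respectively. Applying Doob's inequalities to each gives
$$\Pr(M^*>\lambda)\le\frac{2\|\psi\|_1}\lambda,\qquad\|\mathcal S\psi\|_r\le2^{1/r}\frac r{r-1}\|\psi\|_r.$$

Appendix C now applies with $2q$ in place of $q$ in (8). The proof of Theorem 1 then gives the first assertion.

In Appendix G, the same two inequalities give the bound
$$2r\,e^{(1+\ln2)m/(r-1)}(4nq)^{1/r}.$$
The lower-bound argument for Theorem 2(b) did not use $E_{\mathrm p}>E_{\mathrm t}$. Repeating it with $\ell'/(1+\ln2)$ in place of $\ell'$ proves the second assertion. ∎
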